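\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ric}{\mathcal{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Proof of the Move-or-Dwell Structure in Persistent Monitoring of Isolated Targets on a Line
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of estimating the states of finitely many targets with linear stochastic dynamics, using agents that move on a line with speed at most one and whose measurements weaken with distance. Suppose that the sensing regions of the targets are separated by gaps of length at least $d>0$. Pinto, Andersson, Hendrickx and Cassandras showed that any policy over a horizon $T$ can then be replaced, at no greater mean squared error, by one in which each agent only moves at full speed or dwells, and switches at most $2T/d+4$ times. We give a short, self-contained proof, with the bound $2\lfloor T/d\rfloor+2$. The horizon is split into as few intervals as possible with at most one target seen on each, and a single formula gives the new trajectory. The classical Riccati comparison argument then orders the costs. For periodic schedules that observe every target, under detectability and positive definite process noise, we also give elementary proofs that the covariance converges to a limit cycle and that the Lyapunov equation used to compute its gradient has a unique solution.
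\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

When a few mobile sensors must keep track of many uncertain quantities, they have to divide their time between measuring and traveling. On a road, a river or a power line, this is an optimal control problem in one spatial dimension, but the unknown trajectories still range over an infinite-dimensional set. The problem becomes much more tractable once it is known that each agent needs only to move at full speed or stand still, with a bounded number of changes. A schedule is then described by finitely many switching times.

Structural results of this kind were obtained by Hamiltonian analysis in \cite{cassandras2013} and, for targets estimated by a Kalman--Bucy filter, in \cite{pinto2019}. The latter argument needs a free terminal position, which excludes periodic schedules. The main result of Pinto, Andersson, Hendrickx and Cassandras \cite[Prop.~2]{pinto2020} removes this restriction for isolated targets and bounds the number of switches. Their proof defines recursively the times at which an agent begins to visit a new target. Between these times, a feedback law makes the agent approach the target, dwell, and leave as late as possible. To show that stronger sensing lowers the covariance, they follow the eigenvalues of the difference of two Riccati solutions, using the perturbation theorems of \cite{kriegl2011,lancaster1964}. The journal version \cite{pinto2022} retains this eigenvalue argument. Hall, Andersson and Cassandras \cite[Lemmas~1 and~2]{hall2022} use the same maneuver for moving targets with a scalar uncertainty model. They work with entry, exit, arrival and departure times, and treat separately the case in which the target is not reached.

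This paper gives a simpler proof of \cite[Prop.~2]{pinto2020}. The plan of improving the sensing at every instant, and the approach--dwell--leave maneuver, are due to \cite{pinto2020}. We carry out that plan differently in three places. First, no visit times are constructed. We take any partition into the fewest intervals on which at most one target is seen. A uniform grid bounds its size, and minimality ensures that the cuts add nothing to the switch count. Second, we prescribe the distance to the target as a maximum of three affine functions. Feasibility, the endpoint conditions and the gain in sensing all follow from the triangle inequality, whether or not the target is reached. Third, we replace eigenvalue perturbation by an integrating factor. This last step is classical in the theory of Riccati equations \cite{reid1970}, \cite[Ch.~4]{aboukandil2003}, and we include its few lines. The proof uses nothing beyond basic facts on ordinary differential equations, and it gives a slightly better bound.

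Sec.~\ref{sec:formulation} sets up the model, and Sec.~\ref{sec:control} contains the whole proof of the main result. Sec.~\ref{sec:steady}, which is not needed for that proof, derives the two steady state propositions of \cite{pinto2020} by equally elementary means. Sec.~\ref{sec:conclusion} concludes.

\section{PROBLEM FORMULATION}
\label{sec:formulation}

We use the model of \cite{pinto2020}. There are $M$ targets at fixed points $x_1,\dots,x_M\in\mathbb{R}$ and $N$ agents at positions $s_1(t),\dots,s_N(t)\in\mathbb{R}$. A \emph{policy} $u=(u_1,\dots,u_N)$ consists of measurable velocities,
\begin{equation}
    \dot s_j=u_j,\qquad |u_j|\leq 1.
\end{equation}
The state $\phi_i$ of target $i$ and its measurement by agent $j$ obey
\begin{equation}
    \dot\phi_i=A_i\phi_i+w_i,\quad
    z_{ij}=\gamma_{ij}(s_j-x_i)H_i\phi_i+v_{ij}.
\end{equation}
Here $w_i$ and $v_{ij}$ are independent Gaussian white noises with intensities $Q_i\succ0$ and $R_i\succ0$. Throughout, $\preceq$ denotes the positive semidefinite order on symmetric matrices.

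Each gain $\gamma_{ij}:\mathbb{R}\to[0,\infty)$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and zero outside a common interval $[-r,r]$. The concrete choice in \cite{pinto2020} is
\begin{equation}
    \label{eq:gamma}
    \gamma_{ij}(\alpha)^2=\max\{0,\,1-|\alpha|/r_j\},\qquad r=\max_j r_j.
\end{equation}

The error covariance of the Kalman--Bucy filter \cite{kalman1961} for target $i$ starts from a given $\Omega_i(0)\succeq0$ and satisfies
\begin{equation}
    \label{eq:riccati}
    \dot\Omega_i=A_i\Omega_i+\Omega_iA_i^\top+Q_i-\eta_i\,\Omega_iG_i\Omega_i,
\end{equation}
where $G_i=H_i^\top R_i^{-1}H_i\succeq0$ and
\begin{equation}
    \label{eq:eta}
    \eta_i(t)=\sum_{j=1}^N\gamma_{ij}(s_j(t)-x_i)^2.
\end{equation}
The cost over a horizon $T>0$ is
\begin{equation}
    J_T(u)=\frac1T\int_0^T\sum_{i=1}^M\tr\Omega_i(t)\,dt.
\end{equation}
Differential equations and inequalities are understood to hold almost everywhere, for absolutely continuous functions.

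\section{OPTIMAL CONTROL PROPERTIES}
\label{sec:control}

We begin with the classical comparison principle. Fix a target, drop its index, and write
\begin{equation*}
    \Ric_\eta(X)=AX+XA^\top+Q-\eta XGX.
\end{equation*}

\begin{proposition}
\label{prop:comparison}
Let $X$ and $Y$ be symmetric matrix functions on $[0,T]$ with $\dot X\preceq\Ric_\eta(X)$, $\dot Y\succeq\Ric_\eta(Y)$ and $X(0)\preceq Y(0)$. Then $X\preceq Y$ on $[0,T]$.
\end{proposition}
\begin{proof}
Put $Z=Y-X$ and $F=A-\frac{\eta}{2}(X+Y)G$. Expanding the products gives $\Ric_\eta(Y)-\Ric_\eta(X)=FZ+ZF^\top$. Let $\Psi$ solve $\dot\Psi=-\Psi F$, $\Psi(0)=I$. Then
\begin{equation*}
    \frac{d}{dt}\bigl(\Psi Z\Psi^\top\bigr)=\Psi\bigl(\dot Z-FZ-ZF^\top\bigr)\Psi^\top\succeq0.
\end{equation*}
Thus $\Psi Z\Psi^\top\succeq Z(0)\succeq0$, and $\Psi$ is invertible.
\end{proof}

In particular, the solution of \eqref{eq:riccati} stays between $0$ and the solution of the linear equation with $\eta=0$, so it exists for all $t\geq0$.

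The targets are called \emph{isolated} if
\begin{equation*}
    d=\min_{i\neq k}|x_i-x_k|-2r>0,
\end{equation*}
with $d=\infty$ when $M=1$. We can now state the main result. Switches are counted for each agent, as in the proof given in \cite{pinto2020}, and a tilde marks the quantities produced by the policy $\tilde u$.

\begin{proposition}
\label{prop:main}
Suppose that the targets are isolated. For every policy $u$ on $[0,T]$ there is a policy $\tilde u$ such that:
\begin{enumerate}
    \item each $\tilde u_j$ is piecewise constant, takes values in $\{-1,0,1\}$, and switches at most $2\lfloor T/d\rfloor+2$ times;
    \item $\tilde s_j(0)=s_j(0)$ and $\tilde s_j(T)=s_j(T)$ for all $j$;
    \item $\tilde\eta_i\geq\eta_i$ and $\tilde\Omega_i\preceq\Omega_i$ on $[0,T]$ for all $i$, and hence $J_T(\tilde u)\leq J_T(u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We treat each agent separately and write $s$ for its trajectory. Target $i$ is \emph{seen} on a time interval if $|s(t)-x_i|\leq r$ for some $t$ in that interval.

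\emph{Partition.} Split $[0,T]$ into as few intervals $[t_{k-1},t_k]$, $k=1,\dots,n$, as possible, with at most one target seen on each. Seeing two targets takes time at least $d$, so $\lfloor T/d\rfloor+1$ equal intervals would do. Hence $n\leq\lfloor T/d\rfloor+1$.

Let $y_k$ be the position of the target seen on the $k$th interval. If $n>1$, every $y_k$ exists and $y_k\neq y_{k+1}$, since otherwise two intervals could be merged. (If $n=1$ and no target is seen, take $y_1=x_1$.) The point $s(t_k)$ lies strictly between $y_k$ and $y_{k+1}$. Otherwise, by continuity, the agent would pass over the nearer of these two targets on the interval where it sees the farther one. Thus
\begin{equation}
    \label{eq:signs}
    \sgn(s(t_k)-y_k)=\sgn(y_{k+1}-s(t_k)),\quad 1\leq k<n.
\end{equation}

\emph{Trajectory.} On $[a,b]=[t_{k-1},t_k]$, put $\rho=|s-y_k|$ and
\begin{equation}
\label{eq:path}
\begin{aligned}
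    D(t)&=\max\{\rho(a)-(t-a),\ 0,\ \rho(b)-(b-t)\},\\
    \tilde s(t)&=y_k+D(t)\sgn(s(t)-y_k).
\end{aligned}
\end{equation}
The speed bound gives $D\leq\rho$, with equality at $a$ and $b$. So $\tilde s(t)$ lies between $y_k$ and $s(t)$, and $\tilde s=s$ at $a$ and $b$. In particular, the pieces join up and 2) holds.

The convex function $D$ first decreases at unit rate, then equals zero, and then increases at unit rate; some of these phases may be empty. Since $D\leq\rho$, the sign of $s-y_k$ cannot change while $D>0$. Therefore $\tilde s$ is continuous, and its velocities in the three phases are
\begin{equation*}
    \sgn(y_k-s(t_{k-1})),\qquad 0,\qquad \sgn(s(t_k)-y_k).
\end{equation*}
By \eqref{eq:signs}, the third velocity of each interval is the first velocity of the next. This leaves at most $2n+1$ phases on $[0,T]$, and so at most $2n$ switches, which proves 1).

\emph{Cost.} On the $k$th interval, the agent's gain at the target $y_k$ has not decreased, because $\tilde s$ lies between $y_k$ and $s$. Its gain at every other target was zero. Summing over the agents in \eqref{eq:eta} gives $\tilde\eta_i\geq\eta_i$. For each target we then have $\dot{\tilde\Omega}=\Ric_{\tilde\eta}(\tilde\Omega)\preceq\Ric_\eta(\tilde\Omega)$, and Prop.~\ref{prop:comparison} gives 3).
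\end{proof}

The policies in 1) are described by finitely many velocity sequences, with durations in a compact set. If the gains are continuous and the initial positions are fixed, $J_T$ is continuous in these durations. One of these policies is therefore optimal among all policies; compare the compactness argument in \cite[Thm.~1]{hall2022}.

The switch bound can be attained. Take one agent with the gain \eqref{eq:gamma} and two targets at distance $d+2r$. Let $m=\lfloor T/d\rfloor<T/d$, and let $r>0$ be so small that $m(d+2r)<T$. The agent approaches a target and dwells on it, crosses between the targets $m$ times with a dwell after each crossing, and finally departs, always moving at full speed. This makes $2m+2$ switches. Condition 3) forces $\tilde s=s$ during the dwells, and then 2) and the speed bound force $\tilde s=s$ everywhere. The example concerns conclusions 1)--3) together; it does not show that an optimal policy needs this many switches.

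\section{STEADY STATE PERIODIC SCHEDULES}
\label{sec:steady}

Suppose that the targets are isolated and the trajectories are $T$-periodic. We may apply Prop.~\ref{prop:main} to one period and repeat the result, since the endpoints are preserved. This adds at most one switch per period. Then $\tilde\eta_i\geq\eta_i$ at all times, and Prop.~\ref{prop:comparison} gives $J_t(\tilde u)\leq J_t(u)$ for every $t>0$.

To see that these costs have limits as $t\to\infty$, we again fix a target and drop its index. Isolation plays no role in the two propositions below.

\begin{assumption}
\label{as:periodic}
The pair $(A,H)$ is detectable, $Q\succ0$, and $\eta$ is $T$-periodic and positive on some interval of positive length.
\end{assumption}

The next statement contains \cite[Prop.~3]{pinto2020}, which is deduced there from the general theory in \cite{bittanti1984,denicolao1992}. We prove it directly by combining three known devices: monotone iteration (see, e.g., \cite{aboukandil2003,dragan2004}), the duality of estimation and control \cite{kalman1961}, and comparison with scalar multiples of a solution, as in the study of order-preserving flows on cones \cite{gaubert2012}.

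\begin{proposition}
\label{prop:cycle}
Under Assumption~\ref{as:periodic}, equation \eqref{eq:riccati} has exactly one positive semidefinite $T$-periodic solution $\bar\Omega$, and $\bar\Omega\succ0$. Let $\kappa>0$ satisfy $\kappa\bar\Omega(t)\preceq Q$ for all $t$. For every solution with $\Omega(0)\succeq0$ there is $K\geq0$ such that, for all $t\geq0$,
\begin{equation}
    \label{eq:rate}
    (1-e^{-\kappa t})\bar\Omega(t)\preceq\Omega(t)\preceq(1+Ke^{-\kappa t})\bar\Omega(t).
\end{equation}
\end{proposition}
\begin{proof}
\emph{A bound over one period.} Let
\begin{equation*}
    W=\int_0^T\eta(t)\,e^{A^\top t}Ge^{At}\,dt.
\end{equation*}
Since $He^{At}x$ is analytic in $t$, the kernel of $W$ is the unobservable subspace $\{x:He^{At}x\equiv0\}$. Let $\Pi$ be the orthogonal projection onto it, and put $B=e^{AT}\Pi$. This subspace is $A$-invariant, so $B^k=e^{kAT}\Pi$ for $k\geq1$, and detectability gives $B^k\to0$ geometrically.

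The range of $W$ is that of $I-\Pi$. Given a vector $\xi$, we can thus choose $z$, linearly in $\xi$, with $Wz=-(I-\Pi)e^{A^\top T}\xi$. Put $q(t)=e^{At}z$ and solve
\begin{equation*}
    \dot p=-A^\top p-\eta Gq,\qquad p(T)=\xi.
\end{equation*}
Then $p(0)=e^{A^\top T}\xi+Wz=B^\top\xi$. For any solution $\Omega$ of \eqref{eq:riccati}, completing the square gives
\begin{multline*}
    \frac{d}{dt}\bigl(p^\top\Omega p\bigr)=p^\top Qp+\eta\,q^\top Gq\\
    -\eta\,(q+\Omega p)^\top G(q+\Omega p).
\end{multline*}
The integral over $[0,T]$ of the first two terms is a quadratic form $\xi^\top C\xi$, where $C\succeq0$ does not depend on $\Omega$. Hence
\begin{equation}
    \label{eq:period_bound}
    \Omega(T)\preceq B\,\Omega(0)B^\top+C.
\end{equation}

\emph{Existence.} The map $\Omega(0)\mapsto\Omega(T)$ is continuous and, by Prop.~\ref{prop:comparison}, preserves order. Its iterates starting from $0$ therefore increase, and by \eqref{eq:period_bound} they are bounded by $\sum_{k\geq0}B^kC(B^\top)^k$. Their limit is a fixed point, which gives a periodic solution $\bar\Omega\succeq0$.

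Put $\bar F=A-\eta\bar\Omega G$, and let $\Phi(t)$ solve $\dot\Phi=\bar F\Phi$, $\Phi(0)=I$. Equation \eqref{eq:riccati} reads
\begin{equation*}
    \dot{\bar\Omega}=\bar F\bar\Omega+\bar\Omega\bar F^\top+\bigl(Q+\eta\bar\Omega G\bar\Omega\bigr).
\end{equation*}
The term in parentheses is positive definite, so variation of constants yields
\begin{equation}
    \label{eq:strict}
    \bar\Omega(t)\succ\Phi(t)\bar\Omega(0)\Phi(t)^\top,\qquad t>0.
\end{equation}
By periodicity, $\bar\Omega(t)\succ0$ for all $t$.

\emph{Convergence.} For $K\geq-1$, let $c(t)=1+Ke^{-\kappa t}\geq0$. Direct substitution gives
\begin{equation*}
    \frac{d}{dt}(c\bar\Omega)-\Ric_\eta(c\bar\Omega)
    =(c-1)\bigl(Q-\kappa\bar\Omega+c\,\eta\,\bar\Omega G\bar\Omega\bigr),
\end{equation*}
and the last factor is positive semidefinite. Apply Prop.~\ref{prop:comparison} once with $K=-1$, and once with $K\geq0$ so large that $\Omega(0)\preceq(1+K)\bar\Omega(0)$. This gives \eqref{eq:rate}, which also rules out a second positive semidefinite periodic solution.
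\end{proof}

If Assumption~\ref{as:periodic} holds for every target, $J_t(u)$ therefore converges to the average of $\sum_i\tr\bar\Omega_i$ over one period. For isolated targets, the policy $\tilde u$ above inherits the assumption, and its limiting cost is no larger.

The gradient computation in \cite{pinto2020} relies on a discrete Lyapunov equation whose coefficient is $\Phi(T)$, written $\Sigma_H(1)$ there. The uniqueness statement \cite[Prop.~4]{pinto2020} can be read off from \eqref{eq:strict}. The argument is the dual of the Lyapunov argument in \cite{pinto2020,pinto2022} and avoids inverting $\bar\Omega$.

\begin{proposition}
Under Assumption~\ref{as:periodic}, the equation $\Lambda=\Phi(T)\Lambda\Phi(T)^\top+\Sigma$ has exactly one solution $\Lambda$ for every matrix $\Sigma$ of the same size as $A$.
\end{proposition}
\begin{proof}
If $\Phi(T)^\top v=\mu v$ with $v\neq0$, then \eqref{eq:strict} at $t=T$ gives $(1-|\mu|^2)\,v^*\bar\Omega(0)v>0$, so $|\mu|<1$. Hence $\Phi(T)^k\to0$, and iterating the equation with $\Sigma=0$ forces $\Lambda=0$. The linear map $\Lambda\mapsto\Lambda-\Phi(T)\Lambda\Phi(T)^\top$ is thus injective, and so bijective.
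\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:conclusion}

For isolated targets on a line, the move-or-dwell structure follows from a minimal partition, the formula \eqref{eq:path} and an integrating factor. The argument preserves endpoints, so it applies to periodic schedules, and it covers all gains that peak at the target and weaken monotonically within a finite range. It leaves two questions unanswered.
\begin{itemize}
    \item What structure remains when the sensing regions overlap? Moving toward one target can then weaken the signal from another, so \eqref{eq:path} no longer improves every $\eta_i$.
    \item Can an optimal policy always be chosen with substantially fewer switches than Prop.~\ref{prop:main} allows?
\end{itemize}

\end{document}
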